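# Tilt estimation for humanoid robots with an unknown anchor point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact-aided tilt estimators obtain the velocity of the IMU from an anchor, a point of the support foot that is at rest and whose position is assumed known. This paper determines how much is lost when that position is unknown. We assume exact joint kinematics, a known support foot, no slipping and a bounded sensor speed. The anchor lies in a sole of diameter $D$, travels at speed at most $V$, and may jump at unknown instants separated by a known minimal time. For small gyrometer and accelerometer errors, bounded by $\nu$ and $\eta$, we prove that the best worst-case asymptotic tilt error lies between $\Lambda/2$ and $7\Lambda$, where $g$ is the gravity constant and

$$\Lambda=\frac{\eta}{g}+\Big(\frac{V\nu}{g}\Big)^{1/2}+\Big(\frac{D\nu^2}{g}\Big)^{1/3}.$$

The upper bound requires no excitation. It is obtained by feeding the estimator of Benallegue et al. with a new velocity signal. For $V=0$, a version with self-tuned gains reaches the optimal order without knowing the noise level, and converges almost globally when the sensors are perfect. In contrast, the original estimator with its anchor placed at the center of the sole cannot do better than order $\nu^{1/2}$, whatever its constant gains, provided the speed bound allows a simple pivoting gait.

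## I. Introduction

To keep its balance, a humanoid robot needs the direction of gravity in its own frame, called the tilt. Its inertial measurement unit (IMU) does not provide this directly, since the accelerometer mixes gravity with the acceleration of the sensor and the integrated gyrometer drifts. The missing information comes from the ground. If some point of the foot is at rest, the encoders and the gyrometer give the velocity of the IMU, and gravity can be isolated.

Many legged estimators rest on this principle, with the stance foot serving as a temporary landmark [1]–[4]. Benallegue et al. [5] called the point at rest the *anchor* and allowed it to move. They used the resulting velocity in a two-stage observer with almost global stability. Its first stage is close to the global observer of [6]. It belongs to the family studied in [7], part of whose analysis has recently been formally verified [8].

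These guarantees require the position of the anchor. In [5] it is approximated by the center of pressure or by a weighted mean of the foot positions. A real foot turns about its heel, its toe or an unseen pebble, and it changes pivot without notice.

Several works address neighboring problems. Contact rest poses can be estimated using force sensors and a viscoelastic model [9], and kinematic parameters can be calibrated online [10]. The lever arm of an IMU can be fitted from rotations about different axes [11]. The tilt of a pivoting body can be obtained from several accelerometers at known positions [12]. The effect of an uncompensated lever arm on classical filters is analyzed by linearization in [13]. However, we know of no global guarantee for an unknown, jumping anchor without excitation, and of no result on the accuracy achievable in that situation.

We make three contributions, under the contact model of Section II:

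1. We show that the anchor does not have to be identified. If it is fixed between jumps and the sensors are perfect, the tilt is observable along every admissible motion. For noisy sensors, we construct a velocity signal whose error is controlled by the square root of the tilt error.
2. We insert this signal in the observer of [5] and prove a global error bound. For anchors fixed between jumps, self-tuned gains make the first stage globally asymptotically stable in the absence of noise.
3. We determine the best worst-case accuracy of any estimator, for small noise, within a factor of 14. An unknown anchor position costs $\nu^{2/3}$, an unknown anchor velocity costs $\nu^{1/2}$, and jumps change neither exponent. The original scheme with a centered anchor does not reach $\nu^{2/3}$.

The exponents $1/2$ and $2/3$ are familiar from the Landau–Kolmogorov inequalities and robust differentiation [14], where they correspond to a bounded velocity error and a bounded position error. When the anchor jumps, the position error of a nominal anchor can grow without bound. One would therefore expect $1/2$, and the main finding is that $2/3$ can still be reached.

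Section II states the problem, and Sections III to V present these contributions in turn.

## II. Problem statement

### A. Frames and measurements

Let $R\in SO(3)$ be the orientation of the IMU in the world, with $\dot R=RS(\omega)$ and $S(\omega)x=\omega\times x$. Let $x_1$ be the velocity of the IMU expressed in its own frame. The tilt is $x_2=R^Te_z$, where $e_z$ is the upward vertical. The measurements are

$$y_g=\omega+n_g,\qquad y_a=\dot x_1+S(\omega)x_1+gx_2+n_a. \tag{1}$$

The errors are arbitrary measurable signals with $|n_g|\le\nu$ and $|n_a|\le\eta$, where $|\cdot|$ is the Euclidean norm.

The control frame $\mathcal C$ is attached to the body currently in support, which is assumed known. The encoders give exactly the position $p$ and the orientation $Q$ of the IMU in $\mathcal C$, together with $\dot p$ and $\omega_r$, where $\dot Q=QS(\omega_r)$. For an anchor with coordinates $d$ in $\mathcal C$, the velocity formula of [5] reads

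$$Y(t,d)=Q^T\dot p+S(y_g-\omega_r)\,Q^T(p-d). \tag{2}$$

### B. The unknown anchor

The sole $K$ is the closed disc of diameter $D>0$ centered at the origin of the $(e_x,e_y)$ plane of $\mathcal C$. Fix $\tau>0$, $\bar v>0$, $h\ge D/2$ and $V\ge0$. A motion, together with its sensor errors, is *admissible* if it satisfies the following conditions.

- $R$ is locally Lipschitz, $x_1$ is locally absolutely continuous, and $|x_1|\le\bar v$.
- The time axis $[0,\infty)$ is divided into intervals of length at least $\tau$, called *phases*. Within a phase the support body does not change, and $p$ and $Q$ are Lipschitz on bounded sets.
- Within a phase there is a $V$-Lipschitz anchor $a(t)\in K$ with $|p-a|\le h$. For almost every $t$, the material point of the support body located at $a(t)$ has zero velocity.

The last condition gives

$$|Y(t,a(t))-x_1(t)|\le\nu h. \tag{3}$$

The estimator receives $(y_g,y_a,p,Q)$ and knows the constants of the model. It knows neither $a$ nor the instants at which $a$ jumps within a sole. No excitation is assumed, and no uniform bound is placed on angular velocities or accelerations.

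## III. Reconstructing the linear velocity

### A. The case of perfect sensors

Define $G$ by $\dot G=GS(y_g)$ and $G(0)=I$, and set $X_i=Gx_i$. Equation (1) gives

$$\dot X_1=Gy_a-gX_2+N_1,\qquad \dot X_2=N_2, \tag{4}$$

where $N_1=G(n_g\times x_1-n_a)$ and $N_2=G(n_g\times x_2)$. Thus $|N_1|\le\eta+\nu\bar v$ and $|N_2|\le\nu$.

Within a phase, the rotation $P=GQ^T$ satisfies $\dot P=GS(y_g-\omega_r)Q^T$. Hence, even with noise,

$$GY(t,d)-GY(t,d')=\dot P\,(d'-d). \tag{5}$$

A wrong fixed anchor therefore produces a position error that moves on a sphere. A wrong tilt produces one that moves on a parabola. The two cannot compensate each other.

**Theorem 1.** *Let $\nu=\eta=V=0$, so that $X_2$ is constant, and let $I=[t_0,t_1]$ with $t_0<t_1$. For any admissible motion, every solution $(c,u,d)\in\mathbb R^9$ of the linear equation*

$$c+\int_{t_0}^t(Gy_a-gu)\,ds=GY(t,d)\quad\text{for almost every }t\in I \tag{6}$$

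*satisfies $u=X_2$ and $c=X_1(t_0)$. A solution exists whenever the interior of $I$ lies in one phase.*

*Proof.* Take a subinterval of $I$ lying in one phase, with anchor $a$, and put $q=P(a-d)$. By (3)–(6),

$$\dot q=c-X_1(t_0)-g(t-t_0)(u-X_2).$$

So $q$ is a polynomial of constant norm, and it must be constant. This gives the first claim. For the second, take $(c,u,d)=(X_1(t_0),X_2,a)$. ∎

The vector $d$ itself may remain undetermined, as it does when the foot is motionless.

### B. The case of noisy sensors

Let $\hat x_1$ and $\hat x_2'$ be the running estimates of velocity and tilt, defined in Section IV, and put

$$U(t)=\int_0^tG\,(y_a-g\hat x_2')\,ds.$$

At each instant $t_j=j\tau/2$ with $j\ge2$, we minimize

$$\int_I\big|U(s)+c-G(s)Y(s,d(s))\big|^2ds \tag{7}$$

over $c\in\mathbb R^3$, over the $V$-Lipschitz curves $d:I\to K$, and over the two windows $I=[t_{j-2},t_{j-1}]$ and $I=[t_{j-1},t_j]$. On each window this is a convex problem, whose minimum exists by the Arzelà–Ascoli theorem. For $V=0$ it is a constrained least-squares problem in six unknowns.

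Let $(c_j,d_j)$ be any minimizer. We define

$$y_v(t)=G(t)^T\big(U(t)+c_j\big),\qquad t_j\le t<t_{j+1}, \tag{8}$$

and we set $y_v=\hat x_1$ for $t<\tau$.

The accuracy of (8) has a mechanical explanation. Two points of a rigid body at distance at most $D$, with relative speed $v$, have a relative acceleration of at least $v^2/D$. An anchor that gives a very wrong velocity therefore cannot fit the accelerometer. The following version of this fact needs no derivative of a measurement.

**Lemma 1.** *On an interval of length $\ell$, let $q$ be absolutely continuous and $f$ integrable, with $|q|\le D$, $f^Tq=0$ and $|\dot q-f|\le2V$ almost everywhere. If $c$ is a constant vector and the mean of $|f-c|$ is at most $\varepsilon$, then*

$$|c|\le2V+2\varepsilon+2\sqrt{D\varepsilon/\ell}.$$

To state its consequence, define

$$\bar\eta=\eta+\nu\Big(\bar v+\frac{9h}{\tau}\Big),\qquad \beta(t)=\bar\eta+g\max_{[t-3\tau/2,\,t]}|x_2-\hat x_2'|.$$

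Here and below, such maxima are restricted to nonnegative times.

**Theorem 2.** *For every admissible motion, every continuous $\hat x_2'$ and every $t\ge\tau$,*

$$|y_v(t)-x_1(t)|\le2V+2\tau\beta(t)+\sqrt{\tfrac92D\beta(t)}. \tag{9}$$

Both proofs are in the appendix. The bound holds even when the selected window contains a jump, so no jump detection is needed.

## IV. Tilt estimation

### A. Observer and error dynamics

We feed the signal (8) to the observer of [5]:

$$\begin{cases}\dot{\hat x}_1=-S(y_g)\hat x_1-g\hat x_2'+y_a+\alpha_1(y_v-\hat x_1),\\[2pt] \dot{\hat x}_2'=-S(y_g)\hat x_2'-\dfrac{\alpha_2}{g}(y_v-\hat x_1),\\[4pt] \dot{\hat x}_2=-S\big(y_g-\gamma S(\hat x_2)\hat x_2'\big)\hat x_2.\end{cases} \tag{10}$$

The first stage $(\hat x_1,\hat x_2')$ evolves in $\mathbb R^3\times\mathbb R^3$. The second stage $\hat x_2$ evolves on the unit sphere $\mathbb S^2$, with a constant gain $\gamma>0$.

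Set $z_1=G(x_1-\hat x_1)$, $z_2=gG(x_2-\hat x_2')$ and $m=G(y_v-x_1)$. Then

$$\begin{cases}\dot z_1=-\alpha_1(z_1+m)-z_2+N_1,\\ \dot z_2=\alpha_2(z_1+m)+gN_2.\end{cases} \tag{11}$$

Unlike in [5], the velocity signal depends on the tilt estimate. Equations (9) and (11) form a delayed feedback loop, which we now analyze.

### B. Convergence and robustness

**1) Constant gains.**

**Theorem 3.** *Let $\alpha_1=2\lambda$ and $\alpha_2=\lambda^2$, with $0<\lambda\le1/(16\tau)$. For every admissible motion and every initial estimate,*

$$|x_2(t)-\hat x_2'(t)|\le C_0e^{-\lambda t/3}+\frac{3\nu}{\lambda}+\frac{2\bar\eta+3\lambda V+4\lambda^2D}{g}. \tag{12}$$

*The constant $C_0$ depends on the parameters and on the initial estimate, but not on the motion.*

The proof is in the appendix. The best $\lambda$ depends on the noise level, and the term $4\lambda^2D/g$ remains even with perfect sensors. Both drawbacks can be removed when the anchor is fixed between jumps.

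**2) Self-tuned gains.** We keep $\alpha_1=2\lambda$ and $\alpha_2=\lambda^2$, but now take

$$\lambda=\frac{k\,|y_v-\hat x_1|}{D+\tau\,|y_v-\hat x_1|}. \tag{13}$$

**Theorem 4.** *There are absolute constants $k,C>0$ with the following property. Let $V=0$ and $\nu,\eta\ge0$. For every admissible motion and every initial estimate, the gains (13) give*

$$\limsup_{t\to\infty}|x_2-\hat x_2'|\le C\Big(\frac{\bar\eta}{g}+\nu\tau+\Big(\frac{D\nu^2}{g}\Big)^{1/3}\Big). \tag{14}$$

*If $\nu=\eta=0$, the origin of (11) is Lyapunov stable, uniformly over the motions, and $(z_1,z_2)\to0$ from every initial value.*

The proof is in the appendix. The rule (13) is in the spirit of observers homogeneous in the bi-limit [15], and the delay is handled by Razumikhin's method [16]. The values of $k$ and $C$ provided by the proof are very conservative.

Theorems 2 to 4 hold, with the same proofs, for any compact convex $K\subset\mathbb R^3$ of diameter $D$. They also tolerate slipping at speed at most $\sigma$: one replaces $\nu h$ by $\nu h+\sigma$ in (3) and in $\bar\eta$. The last statement of Theorem 4 then requires $\sigma=0$.

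**3) The estimate on the sphere.** The bounds above carry over to the second stage.

**Lemma 2.** *Fix a motion and a solution of the first stage such that*

$$b=\limsup_{t\to\infty}|x_2-\hat x_2'|+\nu/\gamma\le1/2.$$

*Then $\limsup_{t\to\infty}\angle(x_2,\hat x_2)\le\arcsin b$ for all $\hat x_2(0)\in\mathbb S^2$, with at most one exception.*

In particular, for $\nu=\eta=V=0$ and the gains (13), the full estimator converges almost globally, as in [5], without being given the anchor.

## V. Limits of accuracy

### A. The best possible estimator

An *estimator* is any rule that computes a unit vector $\hat x(t)$ from the measurements on $[0,t]$. The best worst-case accuracy is

$$\mathcal E=\inf_{\text{estimators}}\ \sup_{\text{admissible motions}}\ \limsup_{t\to\infty}\angle\big(x_2(t),\hat x(t)\big).$$

**Theorem 5.** *Fix $g,D,\tau,h$ and $\bar v$. There are $\nu_0,\eta_0>0$ such that, for $0<\nu\le\nu_0$, $0\le\eta\le\eta_0$ and $0\le V\le\bar v/2$,*

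$$\frac{\Lambda}{2}\le\mathcal E\le7\Lambda,\qquad \Lambda=\frac{\eta}{g}+\Big(\frac{V\nu}{g}\Big)^{1/2}+\Big(\frac{D\nu^2}{g}\Big)^{1/3}. \tag{15}$$

*The upper bound is achieved by $\hat x_2'/|\hat x_2'|$ with the gains of Theorem 3 and $\lambda=3\nu/(4\Lambda)$. The lower bound already holds for constant sensor biases and motions without jumps.*

The proof is in the appendix. The lower bound comes from two soles that spin on their rims like coins, lean in opposite directions, and give identical measurements.

For comparison, a known anchor gives $|m|\le\nu h$ in (11), hence an error $O(\eta+\nu)$. For $\eta=V=0$, Theorem 5 shows that no self-calibration scheme can restore this linear dependence on $\nu$ uniformly over the motions. It also shows that the time $\tau$ between jumps affects only the thresholds $\nu_0$ and $\eta_0$ in this law.

### B. Comparison with a prescribed anchor

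One may hope to avoid the fit (7) by placing the anchor at the center of the sole and retuning the gains. This loses the optimal exponent.

**Theorem 6.** *Let $\eta=V=0$, $\nu>0$ and $\bar v\ge D/(4\tau)$. Run (10) with $y_v=Y(t,0)$ and any constant gains $\alpha_1,\alpha_2,\gamma>0$, starting from the true state. Then*

$$\sup_{\text{admissible motions}}\ \limsup_{t\to\infty}\angle(x_2,\hat x_2)\ \ge\ \min\Big\{\frac14,\ \frac1{10}\Big(\frac{D\nu}{g\tau}\Big)^{1/2}\Big\}.$$

The proof is in the appendix. Low gains let a gyrometer bias through. High gains are misled by a foot that advances by pivoting on alternate sides, the way one walks a wardrobe across a room. As $\nu\to0$, the ratio of this error to $\mathcal E$ grows at least like $\nu^{-1/6}$.

## VI. Conclusion

Under the contact model of Section II, the tilt can be estimated without the position of the anchor and without excitation. A convex fit over two short windows provides the velocity signal, and the resulting observer is within a constant factor of the best worst-case accuracy for small noise.

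These results are theoretical and have not been tested on a robot. The advantage over a prescribed anchor is proved asymptotically, not at a given hardware noise level. Admissibility is also a kinematic notion, so the dynamics of a particular robot may exclude the motions used in the lower bounds. The exact constant in (15) remains open.

## Appendix: Proofs

### A. Proof of Lemma 1

Take the interval to be $[0,\ell]$, assume $c\neq0$, and put $\psi=c^Tq/|c|$. Since $c^Tq=(c-f)^Tq$,

$$|c|\int_0^\ell|\psi|\le D\varepsilon\ell.$$

On the other hand, $\dot\psi\ge|c|-2V-|f-c|$. For $0\le s\le\ell/2$ this gives

$$|\psi(s)|+|\psi(s+\ell/2)|\ge(|c|-2V)\ell/2-\varepsilon\ell.$$

Integrating in $s$ yields $\int_0^\ell|\psi|\ge(|c|-2V-2\varepsilon)\ell^2/4$. Hence $|c|(|c|-2V-2\varepsilon)\le4D\varepsilon/\ell$, which implies the claim. ∎

### B. Proof of Theorem 2

Fix $t\in[t_j,t_{j+1})$ with $j\ge2$. Write $\beta=\beta(t)$, $\beta_0=\beta-9\nu h/\tau$ and $\ell=\tau/4$, so that each window has length $2\ell$. By (4), the offset $B=X_1-U$ satisfies $|\dot B|\le\beta_0$ on $[t_{j-2},t]$. By (3), $GY(s,a(s))=X_1+N_3$ with $|N_3|\le\nu h$.

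The interval $(t_{j-2},t_j)$ contains at most one phase boundary, so the interior of one window lies in a single phase. On that window, choose $d=a$ and let $c$ be the value of $B$ at the midpoint. The residual in (7) is then $c-B-N_3$. Its root mean square is at most $\beta_0\ell/\sqrt3+\nu h$.

The optimal residual $\varrho=U+c_j-GY(s,d_j)$ obeys the same bound on the selected window. That window contains an open interval $J$ of length $\ell$ lying in a single phase. By the Cauchy–Schwarz inequality, the mean of $|\varrho|$ on $J$ is at most $\sqrt2(\beta_0\ell/\sqrt3+\nu h)$.

On $J$, put $q=P(a-d_j)$ and $f=\dot P(a-d_j)$. Then $|q|\le D$ and $|\dot q-f|\le2V$. Also $f^Tq=0$, because $P^T\dot P$ is skew-symmetric. By (5),

$$f=c_j-B-\varrho-N_3.$$

Let $s_J$ be the midpoint of $J$ and $c=c_j-B(s_J)$. The mean of $|f-c|$ on $J$ is at most

$$\Big(\tfrac14+\sqrt{\tfrac23}\Big)\beta_0\ell+(1+\sqrt2)\nu h\le\tfrac98\beta_0\ell+\tfrac{81}{32}\nu h=\tfrac98\beta\ell.$$

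Lemma 1 gives $|c|\le2V+\frac9{16}\tau\beta+\sqrt{9D\beta/2}$. Finally,

$$|y_v(t)-x_1(t)|=|c_j-B(t)|\le|c|+\beta(t-s_J),$$

and $t-s_J\le11\tau/8$. Since $\frac9{16}+\frac{11}8<2$, we obtain (9). ∎

### C. Proof of Theorem 3

The arithmetic–geometric mean inequality gives $\sqrt{9D\beta/2}\le0.325\,\beta/\lambda+3.5\,\lambda D$. As $2\tau\le0.125/\lambda$, (9) implies

$$|m|\le0.45\,\beta/\lambda+2V+3.5\,\lambda D\qquad(t\ge\tau). \tag{16}$$

In (11), the impulse responses from $m$, $N_1$ and $gN_2$ to $z_2$ are

$$\lambda^2(1-\lambda t)e^{-\lambda t},\qquad\lambda^2te^{-\lambda t},\qquad(1+\lambda t)e^{-\lambda t}.$$

Their $L^1$ norms are $2\lambda/e$, $1$ and $2/\lambda$. Put $E=2\bar\eta+3g\nu/\lambda+3\lambda V+4\lambda^2D$. Since $0.9/e<1/3$, $4/e<2$ and $7/e<8/3$,

$$\bar\eta+\frac{2g\nu}{\lambda}+\frac2e\Big(0.45(E+\bar\eta)+2\lambda V+3.5\lambda^2D\Big)\le E. \tag{17}$$

Let $\phi=\max(|z_2|-E,0)$ and $\Phi(t)=\max_{s\le t}e^{\lambda s/3}\phi(s)$. On $[0,\tau)$ we have $z_1+m=0$, so $(z_1,z_2)$ is bounded on $[0,\tau]$ independently of the motion. We can therefore choose $C_1$, independent of the motion, such that $\Phi(\tau)\le C_1$ and the free response of $z_2$ starting at time $\tau$ is at most $C_1e^{-\lambda t/3}$.

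For $\tau\le s\le t$ we have

$$\beta(s)\le\bar\eta+E+e^{1/32}e^{-\lambda s/3}\Phi(t).$$

Variation of constants, together with (16) and (17), gives

$$e^{\lambda t/3}\phi(t)\le C_1+0.45\,e^{1/32}\,\Phi(t)\int_0^\infty|1-x|e^{-2x/3}dx.$$

The integral equals $\frac92e^{-2/3}-\frac34<1.6$, so the coefficient of $\Phi(t)$ is less than $3/4$. Hence $\Phi\le4C_1$, which proves (12). ∎

### D. Proof of Theorem 4

Put $\varepsilon=2^{-22}$, and fix $k>0$ with $20k+\sqrt{45k}\le\varepsilon/640$. Choose units of length and time in which $D=\tau=k$. Then

$$\lambda=\mu(|z_1+m|),\qquad\mu(s)=\frac{s}{1+s}.$$

The function $\mu$ is increasing and concave, with $\mu(s)\le\min(s,1)$ and $s\mu'(s)\le\mu(s)$. The correction terms are globally Lipschitz, so solutions exist for all time.

*Lyapunov function.* Let $\Psi(s)=\int_0^s\mu(x)^2x\,dx$. Concavity and monotonicity give

$$\mu(s)^2s^2/4\le\Psi(s)\le\mu(s)^2s^2/2.$$

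Define $r\ge0$ by $\Psi(r)=\Psi(|z_1|)+|z_2|^2/2$. For $r>0$, put $L=\mu(r)$ and $\theta=|z_1|/r\in[0,1]$. Then

$$\theta L\le\mu(|z_1|)\le L,\qquad\big(\tfrac12-\theta^2\big)L^2r^2\le|z_2|^2\le L^2r^2.$$

We define

$$W=r+\varepsilon\,\frac{z_1^Tz_2}{Lr},$$

with $W=0$ at the origin. This function is $C^1$ away from the origin, and $|W-r|\le\varepsilon r$. Since $(r\mu(r))'\le2L$,

$$dW=\chi\,dr+\frac{\varepsilon}{Lr}\,d(z_1^Tz_2),\qquad|\chi-1|\le2\varepsilon.$$

Moreover, $L^2r\,dr=\mu(|z_1|)^2z_1^Tdz_1+z_2^Tdz_2$. It follows that $|\nabla_{z_1}W|\le2$ and $|\nabla_{z_2}W|\le2/L$.

*Unperturbed dynamics.* If $m=N_1=N_2=0$, then

$$\dot r=-\frac{2\mu(|z_1|)^3|z_1|^2}{L^2r}\le-2\theta^5Lr,$$

$$\frac{d}{dt}(z_1^Tz_2)=-2\mu(|z_1|)z_1^Tz_2-|z_2|^2+\mu(|z_1|)^2|z_1|^2\le\big(4\theta-\tfrac12\big)L^2r^2.$$

Thus $\dot W\le Lr\big(-\theta^5+\varepsilon(4\theta-\frac12)\big)$. Considering separately $\theta\le1/16$ and $\theta\ge1/16$, we get $\dot W\le-\varepsilon Lr/4$.

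*Perturbed dynamics.* For $i=1,2$, the Jacobian of $x\mapsto\mu(|x|)^ix$ has norm at most $(1+i)\mu(|x|)^i$. Also $\mu(2r)\le2L$. If $|m|\le r$, the two lines of (11) therefore differ from the unperturbed ones by at most $8L|m|+\bar\eta$ and $12L^2|m|+g\nu$. Hence

$$\dot W\le-\frac{\varepsilon}{4}Lr+40L|m|+2\bar\eta+\frac{2g\nu}{L}. \tag{18}$$

Let $A=32/\varepsilon$. Let $r_*$ be the least $r\ge0$ such that $\mu(r)r\ge A\bar\eta$ and $\mu(r)^2r\ge Ag\nu$, and put $W_*=(1+\varepsilon)r_*$. Suppose that

$$t\ge\tau,\qquad W(t)>W_*,\qquad\max_{[t-3\tau/2,\,t]}W\le2W(t). \tag{19}$$

Then $r=r(t)>r_*$. On the delay interval we have $r(s)\le3r$, so $|z_2(s)|\le9Lr$ and $\beta(t)\le10Lr$. Since $L\le\min(r,1)$, Theorem 2 gives

$$|m|\le20kLr+\sqrt{45kLr}\le\varepsilon r/640.$$

Each of the three positive terms in (18) is then at most $\varepsilon Lr/16$. So (19) implies $\dot W\le-\varepsilon Lr/16$ almost everywhere.

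*Conclusion.* First,

$$W(t)\le\max\Big(W_*,\ \max_{[0,\tau]}W\Big)\quad\text{for all }t. \tag{20}$$

Indeed, just before $W$ first reached a higher level, (19) would hold and $W$ would be decreasing.

Next, suppose that $\overline W=\limsup W>W_*$. Eventually $W\le\frac32\overline W$ on the whole delay interval. From then on, $W$ decreases at a rate bounded away from zero whenever it exceeds $\max(W_*,\frac34\overline W)$. This contradicts the definition of $\overline W$.

Thus $\limsup r\le2r_*$, and $\limsup|z_2|\le4\mu(r_*)r_*$. One of the two inequalities defining $r_*$ is an equality. Furthermore, $\mu(r)r\le2\mu(r)^2r$ for $r\ge1$, and $\mu(r)r\le(4\mu(r)^2r)^{2/3}$ for $r\le1$. Returning to the original units, we obtain

$$\limsup_{t\to\infty}|z_2|\le4\max\Big\{A\bar\eta,\ \frac{2Ag\nu\tau}{k},\ (4Ag\nu)^{2/3}\Big(\frac Dk\Big)^{1/3}\Big\},$$

which proves (14).

If $\nu=\eta=0$, then $W_*=0$ and $W\to0$. On $[0,\tau)$ the dynamics is $\dot z_1=-z_2$, $\dot z_2=0$, so (20) also gives uniform stability. ∎

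### E. Proof of Lemma 2

With $\xi=G\hat x_2$ and $u=G\hat x_2'$, the second stage reads

$$\dot\xi=\gamma\big(u-(\xi^Tu)\xi\big). \tag{21}$$

While it lies in $(0,\pi)$, the angle $\vartheta$ between $\xi$ and $X_2$ satisfies

$$\dot\vartheta\le-\gamma\sin\vartheta+\gamma|u-X_2|+\nu.$$

Fix $b'\in(b,0.6)$. At late times, $\dot\vartheta$ is bounded above by a negative constant on $[\arcsin b',\pi-\arcsin b']$. So either $\vartheta\le\arcsin b'$ eventually, or $\vartheta>\pi-\arcsin b'$ eventually.

A solution that violates the conclusion falls in the second case for some $b'$. It then satisfies $\xi^Tu\le-0.8+0.6=-0.2$ eventually. As in Kuramoto models on spheres [17], any two solutions of (21) satisfy

$$\frac d{dt}|\xi-\xi^*|^2=-\gamma\,u^T(\xi+\xi^*)\,|\xi-\xi^*|^2.$$

Two distinct violating solutions would thus separate exponentially forever, which is impossible on $\mathbb S^2$. ∎

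### F. Proof of Theorem 5

Denote the three terms of $\Lambda$, in order, by $\Lambda_1,\Lambda_2,\Lambda_3$. All limits are taken as $(\nu,\eta)\to0$ and are uniform in $V\le\bar v/2$.

*Upper bound.* The gain $\lambda=3\nu/(4\Lambda)$ is at most $(g\nu/D)^{1/3}$, so Theorem 3 applies for small $\nu$. It bounds $\limsup|x_2-\hat x_2'|$ by

$$4\Lambda+2\Lambda_1+\frac94\frac{\Lambda_2^2}{\Lambda}+\frac94\frac{\Lambda_3^3}{\Lambda^2}+O(\nu)\le\frac{25}{4}\Lambda+O(\nu).$$

We have $\Lambda\to0$ and $\nu/\Lambda\to0$. When $|x_2-\hat x_2'|<1$, the angle between these vectors is at most $\arcsin|x_2-\hat x_2'|$. The asymptotic error of $\hat x_2'/|\hat x_2'|$, defined arbitrarily when $\hat x_2'=0$, is therefore at most $7\Lambda$ for small noise.

*Lower bound.* Put $\rho=D/2$. For $\eta<g$, there is a unique $\delta\in(0,\pi/2)$ such that

$$g\sin\delta=\eta+V\nu\cot\delta+\rho\nu^2\cot^2\delta. \tag{22}$$

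Set $w=\nu/\sin\delta$ and $v=V+\rho\nu\cot\delta$. We define two motions with the same encoder signals,

$$p=0,\qquad Q(t)=\exp\big(-t(V/\rho)S(e_z)\big),$$

and with

$$x_2^\pm=\pm\sin\delta\,e_x+\cos\delta\,e_z,\qquad\omega^\pm=wx_2^\pm,$$

$$x_1^\pm=\pm v\,e_y,\qquad a^\pm=\mp\rho\,Qe_x.$$

Each sensor spins about the vertical, so its tilt is indeed constant. The anchors lie on the rim of $K$ and travel at speed $V$. The no-slip condition holds because

$$(\omega^\pm-\omega_r)\times Q^T(p-a^\pm)=\pm(\rho w\cos\delta+V)\,e_y=x_1^\pm.$$

Equation (22) implies $\delta\to0$ and $\rho\nu\cot\delta\le\sqrt{\rho g\sin\delta}\to0$. Thus $v\le\bar v$ for small noise.

Using (22) again, the ideal sensor readings are

$$\omega^\pm=\pm\nu e_x+w\cos\delta\,e_z,$$

$$\omega^\pm\times x_1^\pm+gx_2^\pm=\pm\eta e_x+(g\cos\delta+wv\sin\delta)\,e_z.$$

With the biases $n_g^\pm=\mp\nu e_x$ and $n_a^\pm=\mp\eta e_x$, both motions are admissible and all their measurements coincide. Their tilts differ by the angle $2\delta$, so $\mathcal E\ge\delta$.

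It remains to compare $\delta$ with $\Lambda$. We use $\sin\delta\le\delta$ in (22), and then the inequalities $x^2\ge x-0.25$ and $x^3/2\ge x-0.55$, valid for $x\ge0$. This gives

$$\frac{\delta}{\cos^2\delta}\ge\Lambda_1+\frac{\Lambda_2^2}{\delta}+\frac{\Lambda_3^3}{2\delta^2}\ge\Lambda-0.8\,\delta.$$

Once $\cos^{-2}\delta\le1.2$, we conclude that $\delta\ge\Lambda/2$. ∎

### G. Proof of Theorem 6

Let $\delta$ be the supremum in the statement, and assume $\delta\le1/4$. Put

$$\kappa=\frac{\alpha_2}{\alpha_1},\qquad T=\frac1\kappa+\frac1\gamma,\qquad F(s)=\frac{1}{1+s/\kappa+s^2/\alpha_2}.$$

Both motions below have $p=0$ and $Q=I$, so that $y_v=0$.

*A robot at rest.* Take $R=I$, $x_1=0$, $a=0$ and $n_g=be_x$, with $0<b\le\nu$. The observer stays in the $(e_y,e_z)$ plane. Identify this plane with $\mathbb C$ so that $e_z=1$ and $S(e_x)$ is multiplication by $i$.

The first stage converges to its equilibrium $\hat x_2'=F(ib)=re^{-i\psi}$, where $r>0$ and $0<\psi<\pi$. Writing $\hat x_2=e^{-i\vartheta}$, we get

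$$\dot\vartheta=b-\gamma r\sin(\vartheta-\psi)+o(1).$$

Since the asymptotic error is at most $\delta$, the limiting vector field must vanish at some $\vartheta_*\in[-\delta,\delta]$.

If $\alpha_2\le\nu^2$, the choice $b=\sqrt{\alpha_2}$ gives $\psi=\pi/2$, and no such zero exists. Hence $\alpha_2>\nu^2$, and we take $b=\nu/2$. The real part of $1/F(ib)$ then lies in $[3/4,1]$, so $r\le4/3$, $\psi<\pi/2$ and $\tan\psi\ge b/\kappa$.

From $\sin(\vartheta_*-\psi)=b/(\gamma r)>0$ we get $\psi<\vartheta_*\le1/4$, and hence $\psi\ge\frac34\tan\psi$. Therefore

$$\delta\ge\psi+\sin(\vartheta_*-\psi)\ge\tfrac34bT=\tfrac38\nu T. \tag{23}$$

*A pivoting foot.* Now take perfect sensors, and put $w=\min(\kappa,\sqrt{\alpha_2})$ and $M=D/(4\tau)$. Let

$$R=\exp\big(\varphi S(e_z)\big),\qquad\dot\varphi=\frac{s_j\cos wt}{2\tau},\qquad a=s_j\frac D2e_y\quad\text{on }[j\tau,(j+1)\tau),$$

with $\varphi(0)=0$. Choose $s_j=\pm1$ so that the increment of $\varphi$ over the phase has a nonpositive product with $\varphi(j\tau)$. By induction $|\varphi(j\tau)|\le1/2$, so $|\varphi|\le1$ at all times.

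The no-slip condition gives $x_1=M\cos(wt)\,e_x$, and the motion is admissible. Here $G=R$ and

$$m=-M\cos(wt)\,(\cos\varphi,\ \sin\varphi,\ 0)^T.$$

By (11), $z_2$ is the response to $m$ of the stable filter $H(s)=sF(s)$, with zero initial state. In particular, $\zeta=z_2/g$ is horizontal. On the imaginary axis $|H|\le\kappa$. Checking the two possible values of $w$ gives $|H(iw)|\ge\kappa/\sqrt2$.

Write $\langle f\rangle_t=t^{-1}\int_0^tf(s)e^{-iws}ds$. For bounded, locally absolutely continuous $f$, integration by parts gives $\langle\dot f\rangle_t=iw\langle f\rangle_t+o(1)$. Applied to (11), this yields

$$g\langle\zeta\rangle_t=H(iw)\langle m\rangle_t+o(1).$$

Since $\cos\varphi\ge1/2$, the real part of the first component of $\langle m\rangle_t$ shows that $\liminf|\langle m\rangle_t|\ge M/4$. Consequently,

$$\liminf_{t\to\infty}|\langle\zeta\rangle_t|\ge\frac{\kappa M}{4\sqrt2\,g},\qquad\frac1t\int_0^t|\zeta|\le\frac{\kappa M}{g}. \tag{24}$$

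The second bound follows from the Cauchy–Schwarz inequality and the $L^2$ gain of the causal filter $H$.

In (21) we now have $u=e_z-\zeta$. Let $\xi_h$ be the horizontal part of $\xi$, so that $\limsup|\xi_h|\le\delta$. The horizontal part of (21) reads

$$\zeta=-\dot\xi_h/\gamma-(\xi^Te_z)\,\xi_h+(\xi_h^T\zeta)\,\xi_h.$$

Averaging and using (24), we find

$$\frac{\kappa M}{4\sqrt2\,g}\le\delta\Big(1+\frac w\gamma\Big)+\delta^2\frac{\kappa M}{g}.$$

Since $w\le\kappa$ and $\frac1{4\sqrt2}-\frac1{16}>\frac19$, it follows that $\delta T\ge M/(9g)$. Combining this with (23) gives

$$\delta^2\ge\tfrac38\,\nu\,\delta T\ge\frac{D\nu}{96\,g\tau},$$

which proves the theorem. ∎
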